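# Worst-Case Round Complexity of Truncated Hinge-Loss Training with Few Support Vectors

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Truncating the loss of a linear SVM can make its dual solution sparse, and an index can then fetch the few samples that matter. Training proceeds in rounds, each of which removes the current outliers and solves a convex SVM on the rest. We ask how much sparsity alone can guarantee about the number of rounds, for hinge loss truncated at $1+s$ and exactly solved subproblems.

For $0\le s<2$ and every fixed $K\ge3$, we construct $N$ samples on which every round has $K$ support vectors, yet training takes $\Omega(N^{K-1})$ rounds. The run starts from the convex SVM solution, and its objective is at least twice the final value until the final model appears. The examples use dimension $O(N)$ and badly scaled features. Conversely, for fixed $s>0$ and $K\ge2$, every run with at most $K$ support vectors per round takes $O(N^{K-\delta})$ rounds, for an explicit $\delta=\delta(K,s)>0$. For $0<s<2$ and $K\ge3$, the worst-case exponent therefore lies in $[K-1,K)$.

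**Categories and Subject Descriptors:** I.5.2 [Pattern Recognition]: Design Methodology; F.2.2 [Analysis of Algorithms]: Nonnumerical Algorithms and Problems

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

On noisy data, a constant fraction of the samples are support vectors of the standard SVM [9]. In [3], Collobert et al. reduce their number by truncating the hinge loss, and minimize the resulting objective with the Concave-Convex Procedure (CCCP) [13]. In [11], Yen et al. use this sparsity to save I/O. Their relaxation alternates between removing outliers and solving a convex SVM, and their Indexed Block Coordinate Descent solves each SVM by requesting active samples from an index. The goal is training time sublinear in the data size.

The total cost also depends on the number of rounds. In [11], the relaxation is shown to terminate, and a linear convergence rate is stated, following [12]. Neither statement describes the dependence on the data size. One might hope to strengthen them to a small bound whenever all subproblems are sparse, since that is the case for which the index is designed.

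Earlier lower bounds do not address this hope. Gratton and Toint [7] study the worst-case complexity of the difference-of-convex algorithm in terms of a stationarity tolerance. Long runs are known for symmetric threshold networks [6], iterative closest point [2] and $k$-means [10]. In [5], Gärtner et al. construct exponentially long SVM regularization paths. To our knowledge, there is no previous lower bound for truncated-loss training with a bounded number of support vectors.

This paper shows that the hoped-for strengthening is false for the hinge loss. With $K$ support vectors per round, counting the possible supports gives $O(N^K)$ rounds. For $0\le s<2$ and fixed $K\ge3$, we come within a factor $O(N)$ of this count, using data of growing dimension and unrestricted scale. At the default value $s=1$ of [11], two support vectors guarantee at most $N+1$ rounds. Three already permit $\Omega(N^2)$ rounds and as many index requests, however good the index is. We also show that for $s>0$ the counting bound is too large by a power of $N$.

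The construction is a counter that spends one support vector per digit. As in the Klee–Minty cube and other deformed products [8, 1], the constraints on one coordinate are tilted by the preceding coordinate. Running a counter inside a descent method, with slow parts restarting fast ones, is familiar from [6, 10]. The new difficulty is to keep all but $K$ samples inactive throughout.

Section 2 fixes notation. Section 3 gives the construction and the lower bound, Theorem 3.3. Section 4 proves the upper bound, and Section 5 discusses what remains open.

## 2. TRUNCATED LOSS AND SPARSE RUNS

Write $z_l=y_lx_l$ for $l=1,\dots,N$, and call $w^Tz_l$ the *margin* of sample $l$. For $s\ge0$, the objective is

$$F(w)=\tfrac12\|w\|^2+C\sum_l\min\{\max(1-w^Tz_l,0),\,1+s\}.$$

Replacing $z_l$ by $\sqrt C z_l$ and $w$ by $w/\sqrt C$ reduces every $C>0$ to $C=1$, which we assume from now on. Define

$$IN(w)=\{l: w^Tz_l\ge -s\},\qquad SVM(I)=\arg\min_w\ \tfrac12\|w\|^2+\sum_{l\in I}\max(1-w^Tz_l,0).$$

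Round $t\ge1$ of the relaxation [11, equation (5)] computes

$$I_t=IN(w^{t-1}),\qquad w^t=SVM(I_t). \tag{1}$$

The run stops at the first $T$ with $I_{T+1}=I_T$. Round $t$ *expels* $I_t\setminus I_{t+1}$ and *admits* $I_{t+1}\setminus I_t$.

We have $w=SVM(I)$ exactly when there are multipliers $\alpha_l\in[0,1]$ with

$$w=\sum_{l\in I}\alpha_lz_l,\qquad \alpha_l=0\ \text{ if } w^Tz_l>1,\qquad \alpha_l=1\ \text{ if } w^Tz_l<1. \tag{2}$$

These multipliers are the optimal dual solutions. A run is *$K$-sparse* if every round has such multipliers with a support $S_t$ of size at most $K$. No condition is placed on $w^0$.

**LEMMA 2.1.** *Every $K$-sparse run has the following properties.*

*(a) If $S_t\subseteq J\subseteq I_t$, then $w^t=SVM(J)$.*

*(b) The models $w^1,\dots,w^{T-1}$ are distinct, and so are their supports. Hence $T\le1+\sum_{j\le K}\binom Nj$.*

*(c) If $K\le s+1$, then $T\le N+1$.*

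PROOF. Part (a) follows from (2).

The objective of round $t$, plus $(1+s)(N-|I_t|)$, is strictly convex, bounds $F$ from above, and equals $F$ at $w^{t-1}$. Thus $F(w^t)<F(w^{t-1})$ unless $w^t=w^{t-1}$, in which case $t=T$. Together with (a), this proves (b).

An expelled sample has multiplier $1$ and margin below $-s$. In a round that expels a sample,

$$0\le\|w^t\|^2=\sum_{l\in S_t}\alpha_l\,(w^t)^Tz_l<K-1-s.$$

So if $K\le s+1$, the sets $I_t$ only grow, which proves (c). □

## 3. LONG SPARSE RUNS

Set $k_0=\max(0,\lfloor s\rfloor-1)$. Fix integers $p\ge1$ and $m\ge2$, and let $K=p+2+k_0$. We first describe a counter and a clock, and then realize both with samples.

### 3.1 The Counter

A *configuration* is a vector $c\in\{0,\dots,m\}^p$. Digit $i$ has direction $d_i=(-1)^{c_{i+1}}$, where $c_{p+1}=0$. It is *finished* if $c_i+d_i\notin\{0,\dots,m\}$. The lowest unfinished digit is *active*.

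**Algorithm 1** Counter

```
c ← (0, ..., 0)
while some digit is unfinished
    i ← the active digit
    c_i ← c_i + d_i
```

**LEMMA 3.1.** *Algorithm 1 halts after at least $m^p$ moves.*

PROOF. Digit $p$ moves at most $m$ times, and digit $i$ moves at most $m$ times while $c_{i+1}$ is unchanged. So the algorithm halts, and digit $p$ moves exactly $m$ times. When digit $i+1$ moves, digit $i$ is finished and its direction reverses. It then makes $m$ moves before any higher digit moves or the algorithm halts. The bound follows by induction. □

The *mode* of $c$ is $(i,(-1)^{c_i})$ if digit $i$ is active, and *halt* if all digits are finished. Every move changes the mode.

### 3.2 The Clock

The clock will stretch each move over $m+2$ rounds. Below, $\beta$ and $\beta'$ range over the modes $(i,\pm1)$. The clock has the following *phases*:

- chain phases $(\beta,1),\dots,(\beta,m)$ and a relay $r_\beta$, all belonging to mode $\beta$;
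- a phase $h$, belonging to mode *halt*;
- gate phases $G_1,\dots,G_p$.

We define a symmetric matrix $Q$ and thresholds $\theta$, both indexed by phases. Give $(\beta,k)$ level $\ell=k$, and give $G_i$ level $\ell=m+1$. Make $(\beta,k)$ adjacent to $(\beta,k+1)$, and make $G_i$ adjacent to the two phases $((i,\pm1),m)$. For chain and gate phases, put

$$Q_{\phi\psi}=5^{-\ell(\phi)-\ell(\psi)}\big(3[\phi=\psi]+[\phi,\psi\text{ adjacent}]\big),\qquad \theta_\psi=4\cdot5^{-2\ell(\psi)},$$

where $[\cdot]$ is an indicator. This block is positive definite because every degree is at most two.

Let $\vartheta=5^{-2(m+1)}$. Give the relays and $h$ threshold $\vartheta/2$ and diagonal entry $\Lambda$. Set

$$Q_{r_{(i,\pm1)},G_i}=\vartheta,\qquad Q_{r_\beta,h}=1,\qquad Q_{r_\beta,(\beta',1)}=1\quad(\beta'\ne\beta),$$

and let all remaining entries be zero, subject to symmetry. By the Schur complement, $Q$ is positive definite for large $\Lambda\ge1$. Fix such a $\Lambda$ and linearly independent vectors $a_\phi$ with $a_\phi^Ta_\psi=Q_{\phi\psi}$.

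Say that $\phi$ *calls* $\psi$ if $Q_{\phi\psi}>\theta_\psi$. Equality never occurs, and Table 1 lists all calls.

**Table 1: Calls between phases.**

| Phase | Phases called |
|---|---|
| $(\beta,k)$ with $k<m$ | $(\beta,k+1)$; if $k=1$, also every $r_{\beta'}$ with $\beta'\ne\beta$ |
| $((i,\pm1),m)$ | $G_i$ |
| $G_i$ | $r_{(i,1)}$ and $r_{(i,-1)}$ |
| $r_\beta$ | $r_\beta$, $h$, and every $(\beta',1)$ with $\beta'\ne\beta$ |
| $h$ | $h$ and every relay |

### 3.3 Samples as Linear Functions

A model has scalar coordinates $\omega$ and $v$, positions $q_1,\dots,q_p$, flags $\pi_1,\dots,\pi_p$ and $e_1,\dots,e_p$, and a vector $u$ in the span of the $a_\phi$. Its squared norm is

$$\|w\|^2=\rho\omega^2+v^2+\epsilon^3\Big(\sum_{i<p}q_i^2+(q_p-\omega/\epsilon)^2+\sum_{i}(\pi_i^2+e_i^2)\Big)+\epsilon^4\|u\|^2. \tag{3}$$

Since $s-k_0<2$, we can choose $b\in(0,1)$ and $\rho\in(0,2)$ with

$$\lambda:=\rho+s-k_0b\in(1,2).$$

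The parameter $\epsilon>0$ is chosen last. Constants in $O(\cdot)$ terms involving $\epsilon$ may depend on all other parameters.

The form (3) is positive definite, so it becomes the Euclidean norm after a linear change of coordinates. We may therefore specify a sample by its margin, which can be any linear function of the model.

Put $M=\frac32(1+s)$, $\eta=\frac1{20(m+2)}$ and $q_0=0$. For $0\le j\le m+1$, *wall* $j$ of digit $i$ is the function

$$g_{i,j}=q_i-j\omega+(-1)^j\eta q_{i-1}+\max(j-2,0)\,v+\epsilon\eta^{i-p}\Big((-1)^j\pi_i+\big([j=0]-[j=m+1]\big)e_i\Big).$$

Define clock signals $\sigma_\psi=a_\psi^Tu-\theta_\psi\omega$ and mode penalties

$$P_{(i,\chi)}=\tfrac12(\omega-\chi\pi_i)+e_i+\sum_{k<i}(\omega-e_k),\qquad P_{\rm halt}=\sum_{k=1}^p(\omega-e_k).$$

Let $\kappa(u)$ be the linear function with $\kappa(a_\phi)=-1$ for gate phases and $\kappa(a_\phi)=1$ for all other phases. The samples are

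$$\begin{aligned}
A_{i,n,d}&=\tfrac{1-s}2\omega-dM\,g_{i,\,n+(1+d)/2}+\tfrac12\epsilon^4\sigma_{G_i} &&(1\le i\le p,\ 0\le n\le m,\ d=\pm1),\\
B_n&=2\omega-A_{p,n,1} &&(0\le n\le m),\\
Z_\psi&=-s\omega+\epsilon^4\big(\sigma_\psi-\Lambda P_{{\rm mode}(\psi)}\big) &&(\psi\text{ not a gate phase}),\\
H&=\omega+\epsilon^5\kappa(u),
\end{aligned}$$

together with $k_0$ *ballast* samples equal to $b\omega$. Their total number is $n_0\le5p(m+1)+2+k_0\le10Km$.

A configuration $c$ is stored as the set

$$I(c)=\{A_{i,n,d}: d(n-c_i)\ge0\}\cup\{B_n:n\le c_p\}\cup\{H\}\cup\{\text{ballast}\}.$$

Given $c$, write $j_i=c_i+(1+d_i)/2$ and $E_i=A_{i,c_i,d_i}$. If digit $i$ is unfinished, also write $E_i'=A_{i,c_i+d_i,-d_i}$. Both samples use wall $j_i$, so

$$E_i+E_i'=(1-s)\omega+\epsilon^4\sigma_{G_i}. \tag{4}$$

Moving digit $i$ changes $I(c)$ by exchanging $E_i$ for $E_i'$, and by adding $B_{c_p+1}$ if $i=p$.

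Informally, a weak force presses $q_i$ against the constraint $E_i\ge1$. When the clock admits $E_i'$, the two samples nearly cancel by (4). The weak force then carries $q_i$ across the wall, and $E_i$ is expelled.

### 3.4 Solving Each Round

A *state* is a pair $(c,\phi)$ of one of two kinds.

- In a *clock state*, $\phi$ is not a gate phase, and $I(c,\phi)=I(c)\cup\{Z_\phi\}$.
- In a *gate state*, $\phi=G_i$ for the active digit $i$, and $I(c,\phi)=I(c)\cup\{E_i'\}$.

Let $w(c,\phi)=SVM(I(c,\phi))$. Let $\mathcal Z(c,\phi)$ be the set of samples $Z_\psi$ such that $\phi$ calls $\psi$ and $\psi$ belongs to the mode of $c$.

**LEMMA 3.2.** *For all sufficiently small $\epsilon$, the following hold at $w=w(c,\phi)$ for every state.*

*(a) $\omega=1+O(\epsilon^5)$, $v=O(\epsilon)$ and $u=a_\phi+O(\epsilon)$.*

*(b) Exactly $K$ samples of $I(c,\phi)$ have margin at most $1$. Every sample outside $I(c,\phi)$ has margin below $1$.*

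*(c) In a clock state, $IN(w)=I(c)\cup\mathcal Z(c,\phi)\cup\{E_k':k\text{ is unfinished and }\phi\text{ calls }G_k\}$.*

*(d) In a gate state, $IN(w)=I(c')\cup\mathcal Z(c,\phi)$, where $c'$ is the next configuration.*

PROOF. We exhibit a solution of (2).

*Choice of multipliers.* Introduce unknowns $\nu_1,\dots,\nu_p$ and $\xi$. Ballast samples get multiplier $1$. Each $E_k$ gets multiplier $\epsilon^2\nu_k$, and all other samples get zero, with the following exceptions.

- In a clock state, $Z_\phi$ gets $1$, $B_{c_p}$ gets $\xi$, and $E_p$ gets $\xi+\epsilon^2\nu_p$. We require $E_1=\dots=E_p=B_{c_p}=1$.
- In a gate state, $E_i$ gets $1$, $E_i'$ gets $1-\epsilon^2\nu_i$, and $H$ gets $\xi$. We require $E_i'=H=1$, and $E_k=1$ for $k\ne i$.

By (4), the weighted sum of the samples is the linear function

$$\Psi=\epsilon^2\sum_k\nu_kE_k+k_0b\,\omega+\begin{cases}2\xi\omega+Z_\phi&\text{(clock)},\\ (1-\epsilon^2\nu_i)\big((1-s)\omega+\epsilon^4\sigma_{G_i}\big)+\xi H&\text{(gate)}.\end{cases}$$

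The first condition of (2) says that $\nabla\frac12\|w\|^2=\nabla\Psi$. Divide its position equations by $\epsilon^2$, its flag equations by $\epsilon^3$, and its $u$ equations by $\epsilon^4$. Together with the $p+1$ required equalities, this gives a square linear system in $(w,\nu,\xi)$ whose coefficients are polynomials in $\epsilon$.

*The system at $\epsilon=0$.* The required equalities give $\omega=1$. The equations for $v$ and $u$ give $v=0$ and $u=a_\phi$. Since $d_k(-1)^{j_k}=-(-1)^{c_k}$, the position equations read

$$-1=-M\nu_p,\qquad 0=-Md_k\nu_k+M\eta d_k\nu_{k+1}\quad(k<p).$$

Hence $\nu_k=\eta^{p-k}/M>0$. The flag equations then give

$$\pi_k=(-1)^{c_k},\qquad e_k=[\text{digit }k\text{ is finished}]. \tag{5}$$

The equation for $\omega$ gives $\xi=\lambda/2$ in a clock state and $\xi=\lambda-1$ in a gate state. Both values lie in $(0,1)$. The remaining required equalities are

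$$g_{k,j_k}=-d_k/3,\quad\text{except that } g_{i,j_i}=d_i/3\text{ in a gate state}. \tag{6}$$

They determine $q_1,\dots,q_p$ in turn, and by induction $|q_k|\le m+2$.

The system is thus nonsingular at $\epsilon=0$. For small $\epsilon$ it has a solution within $O(\epsilon)$ of this one, and all chosen multipliers lie in $(0,1]$.

*The sample $H$.* In a clock state, $E_p+B_{c_p}=2$ gives $\omega=1$ exactly. Then $H>1$, because $\kappa(u)=1+O(\epsilon)$. In a gate state, $H=1$ gives $\omega=1+\epsilon^5(1+O(\epsilon))>1$. In both cases the ballast margins lie in $(0,1)$.

*The samples $A$.* At $\epsilon=0$,

$$\big|g_{k,j}-g_{k,j_k}-(j_k-j)\big|\le2\eta(m+2)=\tfrac1{10}. \tag{7}$$

For $j\ne j_k$, it follows that $g_{k,j}$ has the sign of $j_k-j$ and absolute value above $\frac12$. The margin $\frac{1-s}2-dMg$ exceeds $1$ when $dg<-\frac13$, and is below $-s$ when $dg>\frac13$. Therefore a sample $A_{k,n,d}$ on a wall other than $j_k$ has margin above $1$ if it lies in $I(c)$, and below $-s$ otherwise. These strict inequalities persist for small $\epsilon$.

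If digit $k$ is finished, the only sample $A$ on wall $j_k$ is $E_k$, which has margin $1$. Otherwise one of $E_k,E_k'$ has margin $1$, and by (4) the other has margin

$$-s+\epsilon^4\big(Q_{\phi,G_k}-\theta_{G_k}+O(\epsilon)\big).$$

The latter sample lies in $IN(w)$ exactly when $\phi$ calls $G_k$. No gate phase calls a gate phase. So a gate state expels $E_i$ and admits no $E_k'$.

*The samples $B$.* At $\epsilon=0$ we have $B_n=1+M(g_{p,n+1}+\frac13)$, and we apply (6) and (7).

If $\phi\ne G_p$, then $B_n>1$ for $n<c_p$, and $B_n\le1-\frac9{10}M<-s$ for $n>c_p$. For positive $\epsilon$, $B_{c_p}=2\omega-1$ exactly. This equals $1$ in a clock state and exceeds $1$ in a gate state.

If $\phi=G_p$, then $B_n>1$ for $n\le c_p$, and $B_n<-s$ for $n\ge c_p+2$. Moreover,

$$-s<1-\tfrac{13}{30}M\le B_{c_p+1}\le1-\tfrac7{30}M<1,$$

so $B_{c_p+1}$ is admitted. Again the strict comparisons with $1$ and $-s$ persist for small $\epsilon$.

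*The samples $Z$.* By (5), the limiting penalty is $0$ for the mode of $c$ and at least $1$ for every other mode. Also,

$$Z_\psi=-s+\epsilon^4\big(Q_{\phi\psi}-\theta_\psi-\Lambda P_{{\rm mode}(\psi)}+O(\epsilon)\big).$$

Since $Q_{\phi\psi}\le\Lambda$ and $\theta_\psi>0$, this sample lies in $IN(w)$ exactly when it lies in $\mathcal Z(c,\phi)$.

We have shown that each training sample with multiplier zero has margin above $1$. Of the other $K$ training samples, $p+1$ have margin $1$, and $k_0+1$ have multiplier $1$ and margin below $1$. Thus (2) holds, and the computed margins give (a)–(d). There are finitely many states, so one $\epsilon$ serves for all. □

Now let $c$ have mode $\beta=(i,\chi)$, and let $\beta'\ne\beta$. By Lemma 3.2 and Table 1, successive rounds of (1) pass through

$$(c,r_{\beta'})\to(c,(\beta,1))\to\dots\to(c,(\beta,m))\to(c,G_i)\to(c',r_\beta). \tag{8}$$

The mode of $c'$ differs from $\beta$, so the pattern repeats. At the last configuration the relay leads to phase $h$, whose model $w^*$ is a fixed point.

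### 3.5 Starting from the Convex Solution

In [11], the convex SVM on all the data is suggested as a good initial model. We add samples so that this model starts the counter, and so that stopping early is costly.

**THEOREM 3.3.** *Let $s\ge0$, $C>0$, $k_0=\max(0,\lfloor s\rfloor-1)$ and $K\ge k_0+3$. Suppose that $m=\lfloor N/(400(1+s)K)\rfloor\ge2$. There are $N$ samples in dimension $O(N)$, with no bound imposed on their norms, such that the run (1) from $w^0=SVM(\{1,\dots,N\})$ has the following properties.*

*(a) In every round, exactly $K$ training samples have margin at most $1$. In particular, every optimal dual solution has at most $K$ nonzero entries.*

*(b) More than $m^{K-1-k_0}$ rounds pass before the final model $w^*$ appears.*

*(c) Every iterate $w^t\ne w^*$ satisfies $F(w^t)\ge2F(w^*)$ and $F(w^t)-F(w^*)\ge\frac13\big(F(w^0)-F(w^*)\big)$.*

PROOF. Use the construction with $p=K-2-k_0$. Let $\kappa'(u)$ be linear, with $\kappa'(a_h)=1$ and $\kappa'(a_\phi)=0$ for $\phi\ne h$. Add $4n_0$ copies of

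$$Y=-(s+1)\omega+(s+3)\kappa'(u).$$

Their margin is $2+O(\epsilon)$ in phase $h$ and $-s-1+O(\epsilon)$ in every other phase. They remain outliers until $w^*$ appears, and admitting them then leaves the model unchanged. We now have $n=5n_0\le50Km$ samples.

Let $\bar w=w(\mathbf 0,r_{(1,-1)})$, and obtain $w^0$ from $\bar w$ by increasing $v$ by $1$. This affects only the samples $A$ and $B$ on walls $j\ge2$. Every digit starts at wall $1$, so at $w^0$ these walls satisfy $|g_{i,j}+\frac43|\le\frac1{10}+O(\epsilon)$. Hence $IN(w^0)=IN(\bar w)$, and every margin at $w^0$ has absolute value at most $5(1+s)$. Also $\|w^0\|^2=\rho+1+O(\epsilon)<4$.

Fix $\epsilon$ and pass to Euclidean coordinates. The model $w^0$ has $\omega=1$ and $v=v^0$, with $v^0$ close to $1$. Let the vector $f$ represent the function $v^0\omega-v$. Then $f^Tw^0=0$, while $f^Tw(c,\phi)>0$ for every state. Put $n'=N-n-1\ge6(1+s)n$, and define

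$$z_+=\frac{w^0}{\|w^0\|^2}+\Gamma f,\qquad z_-=w^0-\sum_{l:\,(w^0)^Tz_l<1}z_l-n'z_+,$$

where the sum is over the $n$ existing samples. Add $n'$ copies of $z_+$ and one copy of $z_-$.

At $w^0$, the sample $z_+$ has margin $1$, and $z_-$ has margin at most $4+5(1+s)n-n'<-s$. Give multiplier $1$ to the new samples and to those in the sum, and zero to the rest. This verifies (2) on the full data set, so $w^0=SVM(\{1,\dots,N\})$.

For large $\Gamma$, every state gives $z_+$ margin above $1$ and $z_-$ margin below $-s$. The new samples therefore affect no round, and the run follows (8). Part (a) follows from Lemma 3.2. Part (b) follows from Lemma 3.1, since each move takes more than $m$ rounds and $p+1=K-1-k_0$.

For (c), the copies of $Y$ give $F(w^t)\ge4(1+s)n_0$ whenever $w^t\ne w^*$. The copies of $z_+$ never incur loss, so

$$F(w^*)\le1+(1+s)(n_0+1)\le2(1+s)n_0,$$

$$F(w^0)\le2+(1+s)(5n_0+1)\le6(1+s)n_0.$$

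Both claims follow. □

**COROLLARY 3.4.** *On these data, with the same initial model:*

*(a) Indexed Block Coordinate Descent [11], with subproblems solved exactly, makes at least $m^{K-1-k_0}$ index requests that return a sample, whatever index it uses.*

*(b) CCCP, with the decomposition of [3], produces the same iterates as (1) in all rounds before $w^*$ appears.*

PROOF. (a) The method ends round $t-1$ with its working set contained in $I_{t-1}$. If round $t\ge2$ is a clock state in (8), then $Z_\phi\notin I_{t-1}$, while (2) forces its multiplier to be $1$. So the index must return $Z_\phi$ during round $t$. There are at least $m^{p+1}$ such rounds.

(b) Up to a constant, the CCCP subproblem adds $\sum_{l\notin I_t}\max(w^Tz_l-1,0)$ to the objective of round $t$. This term is nonnegative. It vanishes at $w^t$, by Lemma 3.2(b) and because $Y$ and $z_-$ are outliers. So the minimizer is unchanged. □

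## 4. LIMITS ON SPARSE RUNS

We now show that a run can visit only a polynomially small fraction of the possible supports. We use the following theorem of Erdős [4]. For fixed $K,r\ge2$, let a family of $K$-element subsets of an $N$-element set have more than $A(K,r)\,N^{K-1/r^{K-1}}$ members, where $A(K,r)$ is a suitable constant. Then there are disjoint $r$-element sets $X_1,\dots,X_K$ such that every set with exactly one element from each $X_k$ belongs to the family.

**THEOREM 4.1.** *Fix $s>0$ and $K\ge2$, and let $r=\lceil1+1/s\rceil$. Every $K$-sparse run of (1) takes $O(N^{K-1/r^{K-1}})$ rounds. The constant depends only on $K$ and $s$.*

PROOF. Let $T_e$ be the number of rounds that expel a sample. Each expels at most $K$ samples, so there are at most $N+KT_e$ admissions in total. Every round before the last admits or expels a sample, and hence $T\le1+N+(K+1)T_e$. It suffices to bound $T_e$, and we may assume $T_e>N$.

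*Selecting similar rounds.* At least half of the expelling rounds admit at most $4K$ samples. Keep these, except for the $O(N^{K-1})$ rounds whose support has fewer than $K$ elements.

Colour the samples independently and uniformly with $0,1,\dots,K$. Keep a round if its support vectors receive the colours $1,\dots,K$, the one with colour $1$ is expelled, and every admitted sample receives colour $0$. Admitted samples are not support vectors of that round, so this has probability at least $(K+1)^{-5K}$. Fix a colouring that keeps at least this fraction.

By Lemma 2.1(b), we can identify each kept round with its support $S$. Write $w_S$ for its model and $I_S$ for its training set. Let $S(k)$ be its support vector of colour $k$, with multiplier $\alpha_k(S)$ and margin $\mu_k(S)$. From (2) and $\sum_k\alpha_k\mu_k=\|w_S\|^2\ge0$, all these margins lie in $[1-K,1]$.

Put $\gamma=\min(1,s/(4K))$, and let $\zeta\le\gamma/2$ be a small constant. Keeping a further constant fraction of the rounds, we may assume that each $\alpha_k$ and each $\mu_k$ varies by at most $\zeta$.

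If $T_e$ exceeds a sufficiently large multiple of $N^{K-1/r^{K-1}}$, Erdős's theorem gives a box $X_1\times\dots\times X_K$ of kept supports. Each $X_k$ is monochromatic, and we number the sets by colour. We derive a contradiction.

Fix one support $S^\circ$ in the box. Call $k$ *heavy* if $\alpha_k(S^\circ)\ge\gamma$, and *light* otherwise. Colour $1$ is heavy. Let $\mathcal B$ consist of the supports in the box that agree with $S^\circ$ in all light colours.

*Margins of the other samples in the box.* We claim that for $S\in\mathcal B$, heavy $k$, and $l\in X_k\setminus\{S(k)\}$,

$$w_S^Tz_l\le-s+O(\zeta). \tag{9}$$

Let $S'$ be $S$ with $S(k)$ replaced by $l$. If both $l\in I_S$ and $S(k)\in I_{S'}$, then Lemma 2.1(a) gives $w_S=SVM(S\cup S')=w_{S'}$, contrary to Lemma 2.1(b). So one of these memberships fails. Neither round admits a sample of colour $k$, and therefore $w_S^Tz_l<-s$ or $w_{S'}^Tz_{S(k)}<-s$.

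The first case gives (9). In the second, expand $w_S^Tw_{S'}$ in both ways:

$$\alpha_k(S')\,w_S^Tz_l+\sum_{j\ne k}\alpha_j(S')\mu_j(S)=\alpha_k(S)\,w_{S'}^Tz_{S(k)}+\sum_{j\ne k}\alpha_j(S)\mu_j(S').$$

The two sums differ by $O(\zeta)$, so $\alpha_k(S')\,w_S^Tz_l\le-s\,\alpha_k(S')+O(\zeta)$. Dividing by $\alpha_k(S')\ge\gamma/2$ proves (9).

*Averaging.* Let $\hat w$ be the mean of $w_S$ over $\mathcal B$. For heavy $k$, each $l\in X_k$ belongs to a $1/r$ fraction of these supports. By (9) and the choice of $r$,

$$\hat w^Tz_l\le\tfrac1r-\big(1-\tfrac1r\big)s+O(\zeta)\le O(\zeta).$$

A sample of colour $1$ has margin below $-s$ whenever it is the support vector, so it satisfies the stronger bound $\hat w^Tz_l\le-s+O(\zeta)$. A support vector of light colour is common to all of $\mathcal B$. Its margin at $\hat w$ is at most $1$, and its multiplier is always at most $2\gamma$. Since $\alpha_1(S)=1$, every $S\in\mathcal B$ satisfies

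$$\hat w^Tw_S=\sum_k\alpha_k(S)\,\hat w^Tz_{S(k)}\le-s+2K\gamma+O(\zeta)\le-\tfrac s2+O(\zeta).$$

The implied constants depend only on $K$ and $s$. For small $\zeta$, averaging over $S$ gives $\|\hat w\|^2<0$, a contradiction. □

## 5. DISCUSSION AND CONCLUSION

At $s=1$ and fixed $K\ge3$, the longest $K$-sparse run has between $\Omega(N^{K-1})$ and $O(N^{K-2^{1-K}})$ rounds. A sublinear cost per round therefore cannot be extended to a sublinear total on the basis of sparsity alone. By Theorem 3.3(c), any contraction factor for the objective gap that holds in every round of every such run is at least $1-O(N^{1-K})$.

For every $s\ge1$, the onset of superlinear runs is determined exactly. With $\lfloor s\rfloor+1$ support vectors there are at most $N+1$ rounds, by Lemma 2.1(c). With one more there can be $\Omega(N^2)$, by Theorem 3.3.

We have not determined the exact exponent. For $0<s<2$ the two bounds differ by less than one in the exponent, and for $s\ge2$ the lower exponent drops to $K-\lfloor s\rfloor$. The construction needs a very large value of $C\max_l\|x_l\|^2$, so it does not conflict with the speedups measured in [11]. It also relies on the constant slope of the hinge loss. The corresponding questions for normalized data with bounded $C$, and for the squared hinge loss, remain open.
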